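# COMPACT REFORMULATIONS WITH ALL $k$-USER INEQUALITIES FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM WITH USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated facility location with $m$ facilities and $n$ users who have strict preferences. Hansen, Kochetov and Mladenović gave a reformulation whose linear programming relaxation dominates three earlier ones. For every fixed $k\ge2$ we construct a reformulation whose relaxation implies all valid inequalities that involve at most $k$ users. Its size is $O(n^2m\log m)$ for $k=2$ and $O(n^km^{k/2})$ for $k\ge3$. The bound for $k=2$ dominates their bound, the pair-of-matrices bound and the later two-user cuts of Cánovas et al. and Vasil'ev et al., and it can exceed all of them by an arbitrarily large factor. The worst-case dependence of the size on $m$ is optimal for $k=3$, and optimal up to a logarithm for $k=2$. For larger $k$ the exponent of $m$ cannot be smaller than $2(k-1)/5$. When the number of open facilities is prescribed, the best exponent is $k/2+O(1)$.

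**Key words.** Bilevel programming, facility location, extended formulation, duality gap.

## 1 Introduction

A company that opens facilities often cannot decide which of them a user will visit. The company, as the *leader*, moves first. Each user, as a *follower*, then goes to the open facility that this user ranks highest. The resulting bilevel model is the Uncapacitated Facility Location Problem with User Preferences (UFLPUP), also called the simple plant location problem with order. It goes back to Hanjoul and Peeters [9].

Hansen, Kochetov and Mladenović [10, Theorem 3.1] proved that one reformulation of UFLPUP dominates three others. They also showed that a reduction to the row selection problem for pairs of matrices can give a better bound. Further valid inequalities, including clique inequalities, are developed in [4, 16, 17]. The same constraints have been studied and strengthened in assortment optimization [3, 12, 13]. Each of these strengthenings adds particular families of inequalities. For general pseudo-Boolean problems, cuts from exact local convex hulls are generated in [6] by means of decision diagrams.

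Here we impose *all* valid inequalities on at most $k$ users, for fixed $k$. Listing the joint choices of $k$ users would take up to $m^k$ variables. We show that $O(m\log m)$ variables and constraints suffice for two users, and $O(m^{k/2})$ for $k\ge3$ users. Every increase of $k$ can improve the bound by an unbounded factor. We also prove lower bounds on the size of every linear reformulation of this strength. They determine the exponent of $m$ for $k=2,3$ and leave a gap for $k\ge4$.

Section 2 fixes the notation, and Section 3 gives the new reformulations. Sections 4 and 5 compare them with the earlier bounds. Lower bounds on size are proved in Section 6. Section 7 treats a prescribed number of open facilities. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$.

## 2 Problem formulation

Let $I$ be a set of $m\ge2$ facilities with fixed costs $f_i\ge0$, and let $J$ be a set of $n$ users with transportation costs $c_{ij}$. User $j$ has a linear order $\prec_j$ on $I$, where $h\prec_j i$ means that $h$ is preferred to $i$. Put
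$$S_{ij}=\{h\mid h\prec_j i\},\qquad T_{ij}=\{h\mid i\prec_j h\}.$$

A *solution* is a 0-1 vector $(y,x)$ in which $y\ne0$ marks the open facilities, and $x_{ij}=1$ exactly when $i$ is the first open facility in the order $\prec_j$. UFLPUP asks for a solution minimizing
$$\sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}.\tag{1}$$
We write $x_j=(x_{ij})_{i\in I}$ and $x_j(A)=\sum_{i\in A}x_{ij}$.

For $K\subseteq J$, let $P_K$ be the convex hull of the vectors $(y,(x_j)_{j\in K})$ over all solutions. For $1\le k\le n$ define
$$Q_k=\{(y,x)\mid (y,(x_j)_{j\in K})\in P_K\text{ for all }K\subseteq J,\ |K|=k\}.$$
Thus $Q_k$ is described by all valid inequalities that contain any of the variables $y_i$ and the assignment variables of at most $k$ users. Let $LB_k$ be the minimum of (1) over $Q_k$. Then $LB_1\le\dots\le LB_n$, and $LB_n$ is the optimal value of UFLPUP.

## 3 Reformulations

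The reformulation of [10, Theorem 3.1] has binary $y$ and the constraints
$$x_j(I)=1,\qquad j\in J,\tag{2}$$
$$0\le x_{ij}\le y_i\le x_{ij}+x_j(S_{ij}),\qquad i\in I;\ j\in J.\tag{3}$$
For $i\in I$ and distinct users $j,l$, the following inequalities were added later:
$$x_{ij}\le x_{il}\quad\text{if }S_{il}\subseteq S_{ij},\tag{4}$$
$$y_i+x_j(T_{ij})+x_l(T_{il}\cap S_{ij})\le1,\tag{5}$$
$$x_l(S_{ij})\le x_j(S_{ij}).\tag{6}$$
See [4] for (4) and (5), and [13, 16] for (6). The formulation of [12] is obtained from a subset of the inequalities of [13]. All of these involve two users, so they hold on $Q_2$. Our main result describes every $Q_k$.

**Theorem 3.1** Fix $k\ge2$. For every instance with $n\ge k$ users one can construct, in polynomial time, a linear system with coefficients $0,\pm1$ whose projection on $(y,x)$ is $Q_k$. The numbers of its variables, constraints and nonzero coefficients are
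$$O(n^2m\log m)\ \text{ if }k=2,\qquad O(n^km^{k/2})\ \text{ if }k\ge3.$$
With $y$ binary, the system is a reformulation of UFLPUP. Its relaxation dominates every relaxation given by valid inequalities on at most $k$ users each.

The construction alternates simplification and splitting. This scheme and its weighted median rule are adapted from Chan's algorithm for Klee's measure problem [5], which builds on Overmars and Yap [15]. We need versions of both steps that preserve the convex hull.

A *list system* $\mathcal L$ consists of a set $F$ of facilities and linearly ordered subsets $L_1,\dots,L_k$ of $F$. A *state* is a 0-1 vector $(y,x)$, with $y\in\{0,1\}^F$, such that every list contains an open facility and $x_j$ marks the first open facility of $L_j$. Let $C(\mathcal L)$ be the cone generated by the vectors $(1,y,x)$ over all states. If some list is empty, then $C(\mathcal L)=\{0\}$. Within a list system, $S_{ij}$ denotes the set of predecessors of $i$ in $L_j$.

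Call a facility *idle*, *private* or *shared* if it lies in no list, one list or several lists, respectively. A *run* is a maximal block of consecutive private facilities in a list. The *contraction* $\mathcal L'$ is obtained by deleting the idle facilities and replacing every run $R$ by one new private facility $r(R)$.

**Lemma 3.1** We have $(\lambda,y,x)\in C(\mathcal L)$ if and only if there is $(\lambda,y',x')\in C(\mathcal L')$ that agrees with it on the shared facilities and satisfies
$$x'_{r(R)j}=x_j(R)\quad\text{for each run }R\text{ of }L_j,$$
$$0\le x_{ij}\le y_i\le x_{ij}+x_j(S_{ij})\quad\text{for each private }i\in L_j,$$
$$0\le y_i\le\lambda\quad\text{for each idle }i.$$

**Proof.** A state of $\mathcal L$ gives a state of $\mathcal L'$ if we open $r(R)$ exactly when $R$ contains an open facility. The two states satisfy the conditions with $\lambda=1$. This proves necessity.

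For sufficiency, $\lambda=0$ forces all variables to vanish, so we may assume $\lambda=1$. Draw a random state of $\mathcal L'$ with mean $(y',x')$ and keep its values on the shared facilities. If user $j$ chooses $r(R)$, replace this choice by $i\in R$ with probability $x_{ij}/x'_{r(R)j}$. Now $j$ chooses each $i\in L_j$ with probability $x_{ij}$.

Consider a private facility $i\in L_j$. Open it if it is chosen, and close it if the choice of $j$ comes after $i$. The remaining event has probability $x_j(S_{ij})$, and on this event we open $i$ with conditional probability $(y_i-x_{ij})/x_j(S_{ij})$. If the denominator is zero, then $y_i=x_{ij}$ and nothing is needed. Finally, open each idle facility $i$ with probability $y_i$.

In every list the chosen facility is open and its predecessors are closed. So we have a random state of $\mathcal L$ with mean $(y,x)$. □

For a single list, Lemma 3.1 shows that (2), (3) describe $Q_1$, a fact known from [3]. The bound of [10, Theorem 3.1] is therefore $LB_1$.

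To *split* $\mathcal L$ at an initial segment $A$ of $L_j$, we form two systems. In $\mathcal L^-$ the list $L_j$ is replaced by $A$. In $\mathcal L^+$ the facilities of $A$ are deleted from $F$ and from all lists. Fill the missing coordinates with zeros. The states of $\mathcal L^-$ are then the states of $\mathcal L$ with an open facility in $A$, and the states of $\mathcal L^+$ are all the others. As in disjunctive programming [2], it follows that
$$C(\mathcal L)=C(\mathcal L^-)+C(\mathcal L^+).\tag{7}$$

**Proof of Theorem 3.1.** Fix $K=\{1,\dots,k\}$ and put $D=\lceil\log_4m\rceil$. We build a binary tree of list systems of depth $kD$. The root consists of the $k$ preference orders. At every node we first contract the system. If the node has depth $d<kD$, we then split the list $j=1+(d\bmod k)$ to obtain its two children.

The segment $A$ is chosen as follows. Let $t=\lfloor d/k\rfloor$, and let $e_l$ be the number of splits of list $l$ above the node. Then $e_l\in\{t,t+1\}$ and $e_j=t$. Define
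$$\Phi=\sum_{l<l'}2^{e_l+e_{l'}}|L_l\cap L_{l'}|.$$
Contraction does not change $\Phi$. Give each $i\in L_j$ the weight
$$w_i=\sum_{l\ne j:\ i\in L_l}2^{e_j+e_l}\le2k4^t.$$
The terms of $\Phi$ that involve $j$ sum to $w(L_j)$. Take for $A$ the shortest initial segment with $w(A)\ge w(L_j)/2$.

In the two children, the terms that involve $j$ sum to at most
$$2w(A)\le w(L_j)+k4^{t+1}\qquad\text{and}\qquad 2w(L_j\setminus A)\le w(L_j),$$
respectively. The other terms do not increase. Hence at every node
$$\Phi\le\binom k2m+k^2\sum_{t=0}^{D-1}4^{t+1}=O(m).$$
Every shared facility contributes at least $4^t$ to $\Phi$. So a node at depth $d$ has $O(m/4^t)$ shared facilities.

After contraction, a list with $s$ shared facilities has length at most $2s+1$. Since $4^t<4m$, the contracted system has size $O(m/4^t)$. The same bound holds before contraction, because the root has size $O(m)$ and a child is no larger than its contracted parent.

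Introduce variables for each system before and after contraction, and link them by Lemma 3.1 and (7). With auxiliary variables for the partial sums $x_j(S_{ij})$, a node needs $O(m/4^t)$ variables, constraints and nonzero coefficients. A contracted leaf has $O(1)$ facilities, so we describe its cone with one nonnegative multiplier per state. Set $\lambda=1$ at the root. By induction from the leaves, the resulting system projects onto $P_K$. Its size is
$$\sum_{d=0}^{kD}2^d\,O\big(m/4^{\lfloor d/k\rfloor}\big)=O\Big(m\sum_{t=0}^{D}2^{(k-2)t}\Big).$$
This is $O(m\log m)$ for $k=2$ and $O(m^{k/2})$ for $k\ge3$.

Taking these systems for all $\binom nk$ sets $K$, with common variables $(y,x)$, gives $Q_k$. Finally, $Q_k$ contains all solutions, and a point satisfying (2), (3) with binary $y$ is a solution. □

## 4 Duality gap

We now show that each step from $k-1$ to $k$ can close a duality gap arbitrarily near 1. A *clique inequality* bounds by 1 the sum of some of the quantities $x_{ij}$, $y_i$, $1-y_i$, no two of which equal 1 in the same solution. It may involve any number of users.

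**Theorem 4.1** For all $k\ge2$ and $N\ge4$ there is an instance with $k$ users, $kN$ facilities, $f=0$ and $c_{ij}\in\{0,1\}$ such that $LB_k\ge1$, while $Q_{k-1}$ contains a point of cost $k/N$. This point satisfies (4)–(6). For $k\ge3$ it also satisfies all clique inequalities.

**Proof.** Number the users modulo $k$. The facilities are the pairs $(j,s)$ with $0\le s<N$. The order of user $j$ begins with
$$(j,0),\ (j-1,1),\ (j,1),\ (j-1,2),\ (j,2),\ \dots,\ (j-1,N-1),\ (j,N-1)$$
and continues arbitrarily. The cost for user $j$ is 0 at $(j,1),\dots,(j,N-1)$ and 1 elsewhere.

In any solution, take an open facility $(j,s)$ with $s$ minimal. If $s=0$, it serves user $j$ at cost 1. Otherwise it serves user $j+1$ at cost 1. Since $n=k$, we get $LB_k\ge1$.

Now put $y_{(j,s)}=x_{(j,s),j}=1/N$ for all $j,s$, and set the other variables to 0. This point costs $k/N$. To see that it lies in $Q_{k-1}$, omit a user $u$. Choose $\theta_u$ uniformly modulo $N$, put $\theta_{u+t}=\theta_u-t\bmod N$ for $1\le t<k$, and open the facilities $(j,\theta_j)$. For $j\ne u$, either $\theta_{j-1}=\theta_j+1$ or $\theta_{j-1}=0$. In both cases user $j$ chooses $(j,\theta_j)$. Each $\theta_j$ is uniform, so the means of $y$ and of $x_j$, $j\ne u$, are as required.

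Let $k=2$, with users $j,l$. The facility $(l,0)$ is first for $l$ and last for $j$. Hence (4) applies only to $i=(l,0)$, where $x_{ij}=0$. Inequality (6) holds because the order of $j$ alternates between facilities $(j,\cdot)$ and $(l,\cdot)$, starting with the former. Inequality (5) reads
$$1/N+x_l(T_{il}\cap S_{ij})\le x_{ij}+x_j(S_{ij}).$$
For $i=(l,0)$ both sides equal 1. For $i=(j,s)$ with $s\ge1$, they equal $2/N$ and $(s+1)/N$. For all other $i$ the left side is $1/N$ and the right side is at least $1/N$.

Let $k\ge3$. The point lies in $Q_2$, so it satisfies (4)–(6) and every clique inequality whose positive $x$-variables belong to at most two users. For $j\ne l$, opening only $(j,s)$ and $(l,s')$ gives $x_{(j,s),j}=x_{(l,s'),l}=1$, unless $l=j+1$ and $s\le s'$, or $j=l+1$ and $s'\le s$.

Thus a clique with positive $x$-variables of three or more users requires $k=3$. Going round the three users shows that all these variables have the same index $s$, so there are exactly three of them. Such a clique contains at most one $y_i$. It contains no $1-y_i$, since $1-y_i$ is compatible with $x_{hj}$ for $h\ne i$. Its sum is at most $4/N\le1$. □

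## 5 The row selection problem for pairs of matrices

We recall the second bound of [10]. Put $z_i=1-y_i$ and $z^A=\prod_{i\in A}z_i$. Let $\nabla c_{ij}=c_{ij}-c_{hj}$, where $h$ immediately precedes $i$ in $\prec_j$, and let $\nabla c_{ij}=c_{ij}$ if $i$ is first. On solutions, (1) equals
$$\sum_if_i(1-z_i)+\sum_{i,j}\nabla c_{ij}z^{S_{ij}}=-\sum_ua_uz^{\alpha_u}+\sum_vb_vz^{\beta_v},\tag{8}$$
where the right side lists the terms by sign, so that $a_u,b_v>0$. The relaxation of the row selection problem gives the bound
$$LB_{\rm PM}=\min\Big\{\sum_ua_u(t_u-1)+\sum_vb_v\,\xi_v(I\setminus\beta_v)\ \Big|\ \xi_v(I)=1,\ t_u\ge\xi_v(\alpha_u),\ t,\xi\ge0\Big\}.$$
Its connection with (6) is due to [16]. We include the argument for completeness.

**Corollary 5.1** For $n\ge2$ we have $LB_2\ge LB_{\rm PM}$. For every $N\ge4$ there is an instance with $LB_2\ge1$ and $LB_{\rm PM}\le2/N$.

**Proof.** By Theorem 4.1, it suffices to show that every point $(y,x)$ satisfying (2), (3), (6) costs at least $LB_{\rm PM}$. Put $w(S_{ij})=x_j(S_{ij})$ and $w(\{i\})=y_i$. By (3) and (6), $w(A)$ depends only on the set $A$, and $x_l(A)\le w(A)$ for every user $l$.

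Each $\alpha_u$ is a singleton or a set $S_{ij}$. Since $f\ge0$, each $\beta_v$ is a set $S_{ij}$. Put $\xi_v=x_j$ for a corresponding user $j$, and put $t_u=w(\alpha_u)$. This point is feasible. Its value is (8) with every $z^A$ replaced by $1-w(A)$, which telescopes to (1). □

## 6 Size of reformulations

For a polytope $P$, let $\mathrm{xc}(P)$ be the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. Passing to a face or to an affine image does not increase $\mathrm{xc}$. A *rectangle* is a Cartesian product of two sets. We use the following standard consequence of Farkas' lemma.

**Lemma 6.1** [18] Let $Q$ be an affine image of the solution set of a system with $s$ inequalities. Take finitely many points $v\in Q$ and affine functions $\phi$ that are nonnegative on $Q$. Then the set of pairs $(v,\phi)$ with $\phi(v)>0$ is a union of at most $s+1$ rectangles.

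Theorem 3.1 does not cover clique inequalities on more than $k$ users. A theorem of Göös shows that no compact linear system covers all of them.

**Proposition 6.1** There is no family of linear systems of size polynomial in $m$ and $n$, one for each instance, whose projections contain all solutions and satisfy all clique inequalities.

**Proof.** Göös [8] constructed graphs for which the set of disjoint pairs (stable set, clique) is not a union of polynomially many rectangles. Given such a graph on a set $V$, take $J=V$ and $I=V\cup\{0\}$. User $v$ ranks the neighbours of $v$ first and $v$ next. If $S$ is stable and we open $S\cup\{0\}$, then $x_{vv}=1$ exactly for $v\in S$. A clique $C$ gives the clique inequality $\sum_{v\in C}x_{vv}\le1$, with slack $1-|C\cap S|$. Now apply Lemma 6.1. □

For fixed $k$ we need an auxiliary polytope. Write $[N]=\{0,\dots,N-1\}$, and let $\mathbf 1(\cdot)$ be the indicator of a condition. For $r\ge2$, let $M(r,N)$ be the convex hull of the vectors
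$$\big(\mathbf 1(v_a=u)\,\mathbf 1(v_b=u')\big)_{a<b;\ u,u'\in[N]},\qquad v\in[N]^r.$$
Every sum of functions of at most two components of $v$ extends to an affine function on $M(r,N)$.

Part (b) below uses the unique disjointness inequalities of [7] in an asymmetric setting like that of [14]. Its induction is modelled on [11].

**Lemma 6.2** (a) $\mathrm{xc}(M(3,N))=\Omega(N^3)$.

(b) $\mathrm{xc}(M(r,N))+1\ge\big(N/(2\tau+2)\big)^r$, where $\tau=\lceil\log_2N\rceil$.

**Proof.** Let $B=(B_1,\dots,B_r)$ range over the tuples of subsets of $[N]$. Let $\delta=\delta(v,B)$ be the number of indices $a$ with $v_a\notin B_a$.

(a) The function $(\delta-1)(\delta-2)$ is affine and nonnegative on $M(3,N)$. It is positive exactly when $\delta\in\{0,3\}$, that is, for $N^32^{3N}/4$ pairs $(v,B)$.

Let $\mathcal V\times\mathcal B$ be a rectangle of such pairs. View $\mathcal V$ as a family of triples on three disjoint copies of $[N]$, covering $\nu$ points. It has at most $\nu^3$ triples and at most $\nu/3$ connected components. Every $B\in\mathcal B$ contains each component entirely or avoids it. Hence
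$$|\mathcal V||\mathcal B|\le\nu^32^{3N-2\nu/3}=O(2^{3N}).$$
Lemma 6.1 gives (a).

(b) Use the functions $(\delta-1)^2$. Call a pair *good* if $\delta=0$, and call a rectangle *admissible* if it has no pair with $\delta=1$. There are $(N2^{N-1})^r$ good pairs. Let $g_r$ be the largest number of them in an admissible rectangle, with $g_0=1$. By Lemma 6.1 it suffices to prove
$$g_r\le(\tau+1)2^Ng_{r-1}.\tag{9}$$

Let $\mathcal V\times\mathcal B$ be admissible. Write $v=(v',u)$ and $B=(B',E)$, and put
$$U(v')=\{u\mid(v',u)\in\mathcal V\},\qquad\mathcal E(B')=\{E\mid(B',E)\in\mathcal B\}.$$
For fixed $E$, the rectangle $\{v'\mid U(v')\cap E\ne\emptyset\}\times\{B'\mid E\in\mathcal E(B')\}$ is admissible. Indeed, each of its pairs extends to a pair of $\mathcal V\times\mathcal B$ with the same $\delta$. So at most $2^N\tau g_{r-1}$ good pairs of $\mathcal V\times\mathcal B$ have $|U(v')|\le\tau$.

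For the same reason, the rectangle $\{v'\mid u\in U(v')\}\times\{B'\mid u\in\bigcup\mathcal E(B')\}$ is admissible for fixed $u$. If $(v',B')$ is good, admissibility forces $U(v')\subseteq E$ for all $E\in\mathcal E(B')$. When $|U(v')|>\tau$, this gives $|\mathcal E(B')|\le2^N/N$. Summing over $u$, at most $2^Ng_{r-1}$ good pairs have $|U(v')|>\tau$. This proves (9). □

We next describe a way to produce preferences. Fix $q\ge2$. A *digit* is a variable $z$ with values in $[q]$, and $\bar z=q-1-z$. User $j$ receives a set $V_j$ of digits and a word $\omega_j$ whose letters are distinct digits of $V_j$, possibly barred. Let $\kappa_{js}$ be the number written in base $q$ by the first $s$ letters of $\omega_j$.

For every assignment of values to $V_j$, create a facility, called an *option* of $j$. User $j$ ranks these options by decreasing value of the whole word. To *insert* another facility *at* $(j,s,\alpha)$ is to rank it after the options of $j$ with $\kappa_{js}\ge\alpha$ and before the other options of $j$. All remaining facilities follow the options of $j$. Ties are broken arbitrarily.

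Let $G$ be the face of the convex hull of solutions on which every user $j$ chooses an option $o_j$ of $j$. At its vertices, every function of $o_j$ is linear in $x_j$. The definitions give two facts.

* (F1) At a vertex of $G$, a facility inserted at $(j,s,\alpha)$ can be open only if $\kappa_{js}(o_j)\ge\alpha$.
* (F2) Suppose that $o_j$ is the first open option of $j$ for every $j$, and that all open facilities satisfy the conditions in (F1). Then every user $j$ chooses $o_j$.

We say that $j$ *reads $s$ letters* of another user $l$ if $V_j$ contains the digits in the first $s$ letters of $\omega_l$, and every option $o$ of $j$ is inserted at $(l,s,\kappa_{ls}(o))$. By (F1), the linear inequality $\kappa_{ls}(o_l)\ge\kappa_{ls}(o_j)$ is then valid on $G$. Let $G'$ be the face of $G$ on which all these inequalities are tight. At its vertices, $o_j$ and $o_l$ agree on the digits that are read.

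**Theorem 6.1** Fix $k\ge2$. For every $n\ge k$ and all sufficiently large $m$ there are preferences such that every linear system whose projection $Q$ satisfies $P_J\subseteq Q\subseteq Q_k$ has

* (a) $\Omega(m)$ inequalities if $k=2$;
* (b) $\Omega(m^{3/2})$ inequalities if $k=3$;
* (c) $\Omega\big(m^{2(k-1)/5}/\log^{k-1}m\big)$ inequalities if $k\ge4$.

**Proof.** Such a set $Q$ projects onto $P_K$ for every $K$ with $|K|=k$. So it suffices to bound $\mathrm{xc}(P_K)$ for suitable orders of $k$ users. Surplus facilities can be ranked last and closed, which defines a face.

(a) The polytope $P_K$ has dimension at least $m$.

(b) Take the words $z_1z_2$, $z_2z_3$, $z_3z_1$, and let $V_j$ consist of the digits of $\omega_j$. Let user $j$ read one letter of user $j+1$, modulo 3. There are $3q^2$ facilities. At a vertex of $G'$ the three options come from one assignment $(z_1,z_2,z_3)$. By (F2), every assignment occurs. So the $x$-coordinates map $G'$ onto $M(3,q)$, and Lemma 6.2(a) applies.

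(c) Put $r=k-1$. The users are $0,\dots,r$, and the digits are $a_1,b_1,\dots,a_r,b_r$. Take
$$V_0=\{a_1,b_1,a_2\},\qquad\omega_0=\bar a_1\bar b_1\bar a_2,$$
$$V_j=\{a_j,b_j,a_{j+1},b_{j+1},a_{j+2}\},\qquad\omega_j=a_jb_j\bar b_{j+1}\bar a_{j+2},\qquad1\le j\le r,$$
omitting digits whose index exceeds $r$. Every user $j\ge0$ reads two letters of user $j+1$ and one letter of user $j+2$, when these users exist. At a vertex of $G'$ all chosen options therefore come from one assignment of the $2r$ digits.

Let $\pi=(j,s,l,t)$ range over the tuples with $j<l$, $1\le s\le|\omega_j|$, $1\le t\le|\omega_l|$ and $s+t\le5$. For each $\pi$ and all $1\le\alpha<q^s$, $1\le\beta<q^t$, add a facility $e$ inserted at $(j,s,\alpha)$ and at $(l,t,\beta)$. The total number of facilities is $O(q^5)$.

Let $Y_\pi$ be the sum of $y_e$ over the facilities added for $\pi$, and put $Z_\pi=\kappa_{js}\kappa_{lt}$. By (F1), at the vertices of $G'$ we have
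$$y_e\le\mathbf 1(\kappa_{js}\ge\alpha)\,\mathbf 1(\kappa_{lt}\ge\beta),\qquad\text{and hence}\qquad Y_\pi\le Z_\pi.\tag{10}$$
We shall find a face on which all inequalities (10) are tight.

Let $\mathcal U$ be the linear space spanned by the functions of the digits that depend on a single set $V_j$. It contains all affine functions of the digits, and each of its members is linear in $x$ on the vertices of $G'$. Let $\mathcal C$ be the cone generated by $\mathcal U$ and the functions $Z_\pi$. We claim that
$$zz'\in\mathcal C\quad\text{and}\quad-zz'\in\mathcal C\qquad\text{for all digits }z,z'.\tag{11}$$

Rank the digits in the order $a_1,b_1,a_2,b_2,\dots$. Every word lists its digits by increasing rank. We use induction on the sum of the ranks of $z$ and $z'$. Suppose that $z$ is at position $s$ of $\omega_j$ and $z'$ is at position $t$ of $\omega_l$, with $s+t\le5$. Let $\sigma,\sigma'$ be the signs of these occurrences, where a bar counts as $-1$.

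The product $\kappa_{js}\kappa_{lt}$ lies in $\mathcal C$: it is some $Z_\pi$ if $j\ne l$, and it belongs to $\mathcal U$ if $j=l$. It equals $\sigma\sigma'zz'$, plus an affine function, plus a linear combination of products with smaller rank sum. By induction, $\sigma\sigma'zz'\in\mathcal C$.

It remains to find occurrences that give both signs. Each $a_j$ occurs unbarred at position 1, and each $b_j$ occurs unbarred at position 2. This gives $zz'$. Each $b_j$ occurs barred at a position at most 3, and each $a_j$ occurs barred at a position at most 4. If one of $z,z'$ is a $b$-digit, use its barred occurrence and the unbarred occurrence of the other, so that $s+t\le3+2$. If both are $a$-digits, the same choice gives $s+t\le4+1$. This gives $-zz'$ and proves (11).

By (11), $\mathcal C$ contains every quadratic polynomial in the digits, in particular $-\sum_\pi Z_\pi$. Hence there are numbers $\mu_\pi\ge1$ such that $W=\sum_\pi\mu_\pi Z_\pi$ belongs to $\mathcal U$. By (10),
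$$\sum_\pi\mu_\pi Y_\pi\le W$$
is a valid linear inequality on $G'$. It defines a face $G''$ at whose vertices all inequalities (10) are tight. Every assignment of the digits occurs on $G''$. To see this, open its options and all facilities $e$ that (10) allows, and apply (F2).

Put $v_j=\kappa_{j2}=qa_j+b_j$ for $1\le j\le r$. On $G''$, the product $\mathbf 1(v_j\ge\alpha)\mathbf 1(v_l\ge\beta)$ is a coordinate $y_e$ if $1\le\alpha,\beta<q^2$, and it is linear in $x$ if $\alpha$ or $\beta$ is 0. Taking differences in $\alpha$ and $\beta$ gives an affine map of $G''$ onto $M(r,q^2)$. Now apply Lemma 6.2(b) with $q$ of order $m^{1/5}$. □

## 7 A prescribed number of facilities

In the $p$-median problem with user preferences [1], exactly $p$ facilities must be open. Define $P_K^p$ in the same way as $P_K$, using only the solutions with $\sum_iy_i=p$. Here the exponent $k/2$ is optimal up to an additive constant.

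**Theorem 7.1** Fix $k\ge3$ and let $|K|=k$. For all preferences and all $1\le p\le m$ we have $\mathrm{xc}(P^p_K)=O(m^{k/2+2})$. For all sufficiently large $m$ there are preferences and a value of $p$ with
$$\mathrm{xc}(P_K^p)=\Omega\big(m^{(k-1)/2}/\log^{k-1}m\big).$$

**Proof.** Build the tree of Theorem 3.1 without contractions. The estimate of $\Phi$ is unchanged. So there are $O(m^{k/2})$ leaves, each with $O(1)$ shared facilities, and their states partition the solutions.

At each leaf, fix the values $y_i$ of the shared facilities in all $O(1)$ ways. Scan the lists one after another, and then the idle facilities. During the scan, record the number of open facilities, with the shared ones counted at the start. Record also whether an open facility has been met in the current list. The states with $p$ open facilities become the source–sink paths of an acyclic network with $O(m^2)$ arcs, and $(y,x)$ is a linear function of the incidence vector of the path. Join all these networks in parallel. The unit flows then describe $P_K^p$ with $O(m^{k/2+2})$ inequalities.

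For the lower bound, give user $j\in\{1,\dots,k\}$ the single digit $z_j$ and the word $z_j$. For all $j<l$ and $1\le\alpha,\beta<q$, add two facilities, each inserted at $(j,1,\alpha)$ and at $(l,1,\beta)$. For all $j$ and $1\le\alpha<q$, add $2\alpha-1$ facilities inserted only at $(j,1,\alpha)$. There are $O(q^2)$ facilities.

Suppose that the users choose the options $z_1,\dots,z_k$, with sum $\Sigma$. The number of facilities that may be open is
$$\sum_j(z_j+1)+2\sum_{j<l}z_jz_l+\sum_jz_j^2=k+\Sigma+\Sigma^2.$$
Take $p=k+(q-1)+(q-1)^2$. On the face of $P_K^p$ where all users choose their own options, the linear inequality $\Sigma\ge q-1$ is valid. Equality forces all the facilities just counted to be open.

Put $N=\lfloor q/k\rfloor$ and pass to the face on which $\Sigma=q-1$ and $z_j<N$ for all $j<k$. By (F2), every $(z_1,\dots,z_{k-1})\in[N]^{k-1}$ occurs on this face. As in the proof of Theorem 6.1(c), the face maps affinely onto $M(k-1,N)$. Apply Lemma 6.2(b) with $q$ of order $m^{1/2}$. □

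Without the cardinality constraint, the best exponent of $m$ for $k\ge4$ lies between $2(k-1)/5$ and $k/2$, and we have not determined it. We also do not claim that the factor $n^k$ is necessary. The results above concern strength and size only, and the running time of the new reformulations in branch and bound remains to be tested.
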